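# Guesswork versus Word Length: The Exact Law for Mixing Finite-State Languages and the Possible Exponents without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantity studied is the average number $G_m$ of guesses needed to find a word of length $m$ when the more probable words are tried first. Andersson obtained the form $AB^m m^{-1/2}$ from a normal approximation, and found that it also fits English digram data for which that approximation fails. Here it is proved that $G_m\sim AB^m m^{-1/2}$ for every hidden Markov language whose finite hidden chain is irreducible and aperiodic, unless all possible words of equal length have comparable stationary probabilities. In that exceptional case $G_m\sim AB^m$. No positivity, invertibility, filter stability or non-lattice condition is needed. The law extends to all positive moments and to all mixing languages of finite rank. For arbitrary finite hidden chains, the exponents $\beta$ for which $G_m$ can be of order $B^m m^\beta$ are determined. They are $-1/2$, $0$, and every real number from $1/2$ upwards.

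## 1. Introduction

An attacker who knows how a password was drawn does best by trying the candidates from the most to the least probable. The average number of trials, the guesswork, was bounded below in terms of Shannon entropy by Massey [1]. Arikan [2] showed that, for words of length $m$ over $n$ letters,

$$\frac{1}{1+m\ln n}\Big(\sum_w\sqrt{p(w)}\Big)^2\le G_m\le\Big(\sum_w\sqrt{p(w)}\Big)^2. \tag{1}$$

The exponential growth rate has since been found for Markov chains and more general sources [3,4], and refined to a large deviation principle [5]. These results leave the factor of order $m$ in Equation 1 undetermined.

Andersson [6] evaluated guesswork numerically and proposed the form $AB^m m^{-1/2}$. The derivation assumes that the logarithms of the word probabilities are normally distributed far into the tails. This was found to be false for English, and yet the form fitted the data. For independent letters and ordinary Markov chains such a law is within reach of classical sharp large deviation methods [7]. Beirami *et al.* [8] derived fine approximations to the distribution of the number of guesses for independent letters. They observed numerically that these remain accurate for a hidden Markov source, and left that case for further work.

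In a hidden Markov language a word probability is obtained from a product of matrices. The order of magnitude of the sum in Equation 1 is known in the irreducible case [9], and Rényi entropy rates have been studied under boundedness and forgetting assumptions [10]. The sharp results for matrix products in [11,12] require invertibility or positivity conditions, together with contraction. Benoist *et al.* [13,14] dispense with invertibility, but keep a contraction hypothesis called purification. For the hidden state such a hypothesis can fail even when the chain is irreducible and aperiodic, as Kaijser showed [15].

In this paper two results are proved. First, if the finite hidden chain is irreducible and aperiodic, then Andersson's form is asymptotically exact, unless the language is flat in the sense of Section 2.2. The constant $A$ is a true limit even in lattice cases. Second, for arbitrary finite hidden chains, the set of $\beta$ for which $G_m$ can be of order $B^m m^\beta$ is

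$$\{-\tfrac12\}\cup\{0\}\cup[\tfrac12,\infty). \tag{2}$$

The main step is to follow the conditional law of the future letters instead of the hidden state. Contraction can then be proved rather than assumed, at every positive Rényi order. The space of such laws goes back to Heller [16], and the martingale argument is that of Blackwell and Dubins [17]. The use of exterior squares and transfer operators follows [11,13,14,18].

The languages are defined in Section 2. A local limit theorem for their word probabilities is derived in Section 3. The theorems on guesswork are stated and proved in Section 4, and Section 5 concludes the paper.

## 2. Languages

Let $\mathcal X$ be an alphabet of $n$ letters. A *language* is a probability measure $p$ on $\Omega=\mathcal X^{\mathbb N}$. For a measure $\mu$ on $\Omega$, the measure of the set of sequences beginning with the word $w$ is written $\mu(w)$. List the words of length $m$ in decreasing order of $p(w)$, and let $g(w)$ be the position of $w$. For $\rho>0$ and $\operatorname{Re}z>0$ put

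$$G_m^{(\rho)}=\sum_{|w|=m}p(w)g(w)^\rho,\qquad G_m=G_m^{(1)},\qquad Z_m(z)=\sum_{|w|=m}p(w)^z .$$

Terms of probability zero are omitted from all such sums. The constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line, but do not depend on the word or its length. The symbol $\asymp$ means that a ratio lies between two positive constants, and $\sim$ that it tends to one.

### 2.1. Finite-state Languages

A *finite-state*, or hidden Markov, language has the form

$$p(w)=\pi M_w\mathbf 1,\qquad M_w=M_{w_1}\cdots M_{w_m}.$$

Here $\pi$ is a probability row vector, the square matrices $M_a$ are nonnegative, and $M=\sum_aM_a$ is stochastic. The language is *primitive* if some power of $M$ is positive. Nothing is required of the individual matrices $M_a$. Shannon's approximations of every order are finite-state languages.

### 2.2. Mixing Languages of Finite Rank

For a signed measure $\mu$ define $T_w\mu$ by $(T_w\mu)(v)=\mu(wv)$, and put $T=\sum_{a\in\mathcal X}T_a$. A language $p$ is *mixing of finite rank* if it belongs to a finite-dimensional space $V$ of signed measures with the following properties:

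- $T_aV\subset V$ for every letter $a$.
- There is a probability measure $P\in V$ with respect to which every $\mu\in V$ has a bounded density.
- $T^k\mu\to\mu(\Omega)P$ for every $\mu\in V$.

Thus $P=\lim T^kp$ is the stationary version of $p$.

Every primitive finite-state language qualifies. Take for $V$ the measures $w\mapsto xM_w\mathbf 1$ with $x$ a real row vector, and obtain $P$ from the strictly positive stationary vector of $M$. Every stationary mixing measure $P$ for which the measures $T_uP$ span a finite-dimensional space also qualifies, since $T_uP\le P$.

The language is *flat* if there is $H\ge0$ such that $P(w)\asymp e^{-H|w|}$ for all words with $P(w)>0$. For independent letters this means that all possible letters are equally likely.

### 2.3. Guesswork as an Integral

Let $f=(f_i)$ be a finite family of nonnegative numbers, with decreasing rearrangement $(f_{(i)})$. Put $N_f(y)=\#\{i:f_i\ge y\}$ for $y>0$. Then, for $r\ge1$,

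$$\int_0^\infty N_f(y)^r\,dy=\sum_i\big(i^r-(i-1)^r\big)f_{(i)} . \tag{3}$$

For $s>0$ and $F(x)=e^{-sx}1_{x\ge0}$,

$$e^{-sx}N_f(e^{-x})=\sum_if_i^sF(x+\ln f_i). \tag{4}$$

With the convention $\hat\Phi(t)=\int\Phi(x)e^{-itx}dx$, the Fourier transform of Equation 4 is $\sum_if_i^{s+it}/(s+it)$. Plancherel's theorem with $s=1/2$ gives

$$W(f):=\sum_{i,j}\min(f_i,f_j)=\int_0^\infty N_f(y)^2dy=\frac1{2\pi}\int_{-\infty}^{\infty}\Big|\sum_if_i^{1/2+it}\Big|^2\frac{dt}{\frac14+t^2}. \tag{5}$$

For the family of word probabilities of length $m$, Equation 3 gives $W=2G_m-1$. Put also $Y(f)=(\sum_i\sqrt{f_i})^2$, and let $f\otimes f'$ be the family $(f_if'_j)$.

**Lemma 1.**

1. *$W$ is increasing, homogeneous of degree one and superadditive. It does not increase when groups of entries are replaced by their sums.*
2. *$W^{1/3}$ is subadditive.*
3. *$W(f)W(f')\le W(f\otimes f')\le W(f)Y(f')$. In particular, $W\le Y$.*

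*Proof.* Part 1 and the first inequality of part 3 follow from the first expression in Equation 5. The second inequality follows from the last expression.

For part 2, let $f=\sum_kf^k$ with all $f^k\ne0$. Choose weights $\delta_k$ proportional to $W(f^k)^{1/3}$ with sum one. Then $N_f(y)\le\sum_kN_{f^k}(\delta_ky)$. The triangle inequality in $L^2$ gives

$$W(f)^{1/2}\le\sum_k\big(W(f^k)/\delta_k\big)^{1/2}=\Big(\sum_kW(f^k)^{1/3}\Big)^{3/2}.\qquad\square$$

## 3. Asymptotic Evaluation of Word Probabilities

Throughout this section $p$ is mixing of finite rank and $s>0$ is fixed. Give $V$ a Euclidean norm, and let $S$ be the compact set of probability measures in $V$. For $\mu\in S$ with $\mu(w)>0$, the law of the future after $w$ is

$$\mu\cdot w=T_w\mu/\mu(w)\in S.$$

Since $V$ is finite-dimensional, $|\mu|\le C\|\mu\|P$ for all $\mu\in V$. The total variation of $T_w\mu$ is $|\mu|(w)$, so $\|T_w\|\asymp P(w)$. Moreover, $T^k\mu\to P$ uniformly on $S$. Hence there is an $\ell\ge1$ such that

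$$\mu(w)\le CP(w),\qquad \tfrac12P(w)\le\sum_{|u|=\ell}\mu(uw)\le CP(w) \tag{6}$$

for all $\mu\in S$ and all words $w$. In particular, some $u$ of length $\ell$ has $\mu(uw)\ge cP(w)$.

### 3.1. Forgetting

**Lemma 2.** *There is $\lambda=\lambda(s)>0$ such that $Z_m^\mu:=\sum_{|w|=m}\mu(w)^s\asymp\lambda^m$, uniformly in $\mu\in S$.*

*Proof.* Equation 6 gives $Z_m^\mu\le CZ_m^P$ and $cZ_m^P\le Z_{m+\ell}^\mu\le n^\ell Z_m^\mu$. Therefore

$$Z_{m+k}^P=\sum_{|u|=m}P(u)^sZ_k^{P\cdot u}\asymp Z_m^PZ_k^P .$$

Apply Fekete's lemma to the submultiplicative sequence $CZ_m^P$ and the supermultiplicative sequence $cZ_m^P$. $\square$

Let $D(w)=\|\wedge^2T_w\|$ be the product of the two largest singular values of $T_w$, with $D=0$ if $\dim V=1$. The set $S$ is bounded and lies in a hyperplane that misses the origin, so $\|\mu\wedge\nu\|\asymp\|\mu-\nu\|$ on $S$. Consequently, when $\mu(w),\nu(w)>0$,

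$$\|\mu\cdot w-\nu\cdot w\|\le C\frac{D(w)}{\mu(w)\nu(w)}\|\mu-\nu\| . \tag{7}$$

Put $\gamma=\min(s,1)/2$ and $b(w)=\|T_w\|^{s-2\gamma}D(w)^\gamma$. Then $b(uv)\le b(u)b(v)$ and $b(w)\le CP(w)^s$.

**Lemma 3.** *The ratio $D(v)/P(v)^2$ takes arbitrarily small values on words with $P(v)>0$. Furthermore,*

$$\sum_{|w|=m}b(w)\le C\theta^m\lambda^m .$$

*Proof.* Let $\mu\in V$ have density $f$ with respect to $P$. Let $f_m$ be the conditional expectation of $f$, under $P$, given the first $m$ letters. By martingale convergence,

$$\sum_{|w|=m}\Big\|T_w\mu-\frac{\mu(w)}{P(w)}T_wP\Big\|_{TV}=\int|f-f_m|\,dP\to0 .$$

Apply this to a basis of $V$. It follows that $T_w$ differs from an operator of rank one by an operator $E_w$ with $\sum_{|w|=m}\|E_w\|\to0$. Since $\sum_{|w|=m}P(w)=1$, the ratio $\|E_v\|/P(v)$ can be made arbitrarily small. The first claim follows from $D(v)\le\|T_v\|\|E_v\|$.

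This contraction must now be transferred to the weights $P(w)^s$. Given $\varepsilon>0$, choose $v$ with $P(v)>0$ and $b(v)\le\varepsilon P(v)^s$. Put

$$k=|v|,\qquad \delta=P(v)^s\lambda^{-k},\qquad m=J(\ell+k).$$

Divide a word $w$ of length $m$ into $J$ blocks of length $\ell+k$. Let $K(w)$ be the number of blocks that end in $v$. Submultiplicativity and Lemma 2 give

$$\sum_{|w|=m}b(w)K(w)\le C_0J\varepsilon\delta\lambda^m, \tag{8}$$

where $C_0$ does not depend on $v$ or $J$.

Draw $w$ with probability proportional to $P(w)^s$. Condition on a prefix $x$ consisting of whole blocks, and put $\mu=P\cdot x$. By Lemma 2 and Equation 6, the next block ends in $v$ with probability at least

$$c\lambda^{-\ell-k}\sum_{|u|=\ell}\mu(uv)^s\ge c_0\delta,$$

where $c_0$ does not depend on $v$, $x$ or $J$. Thus $K$ stochastically dominates a binomial variable with parameters $J$ and $c_0\delta$. The probability that $K<c_0\delta J/2$ tends to zero as $J\to\infty$.

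Since $b(w)\le CP(w)^s$, the words with $K<c_0\delta J/2$ contribute $o(\lambda^m)$ to $\sum b(w)$. By Equation 8 the others contribute at most $(2C_0\varepsilon/c_0)\lambda^m$. Taking $\varepsilon$ small and then $J$ large gives one length $m$ with $\sum_{|w|=m}b(w)<\lambda^m$. These sums are submultiplicative in $m$, which proves the second claim. $\square$

Lemma 3 has the following consequence.

> **Coupling.** For $\mu,\nu\in S$ there are words $w,w'$ of equal length, with $\mu(w),\nu(w')>0$, for which $\|\mu\cdot w-\nu\cdot w'\|$ is arbitrarily small.

Indeed, take $v$ with $D(v)/P(v)^2$ small, and take $u,u'$ of length $\ell$ with $\mu(uv),\nu(u'v)\ge cP(v)$. Then apply Equation 7 to $\mu\cdot u$, $\nu\cdot u'$ and $v$.

Call a nonempty closed subset of $S$ *invariant* if it contains $\mu\cdot a$ whenever it contains $\mu$ and $\mu(a)>0$. By coupling, any two invariant sets meet, and their intersection is invariant. By compactness there is a smallest invariant set, which is denoted by $\Lambda$.

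### 3.2. Transfer Operator

Let $R$ be the set of real $\tau$ for which there are a number $\zeta$ and a continuous function $f$ of modulus one on $\Lambda$ such that

$$\mu(a)^{i\tau}f(\mu\cdot a)=\zeta f(\mu)\qquad(\mu\in\Lambda,\ \mu(a)>0). \tag{9}$$

If $(f,\zeta)$ and $(f',\zeta')$ are two solutions, the quotient $f/f'$ is multiplied by $\zeta/\zeta'$ at every step. Coupling and uniform continuity show that the quotient is constant, and hence $\zeta=\zeta'$. Thus $\zeta=\zeta(\tau)$ is well defined. Solutions can be multiplied and conjugated, so $R$ is a group and $\zeta$ is a homomorphism. The language is called *non-lattice* if $R=\{0\}$.

**Lemma 4.** *The function $\lambda$ extends holomorphically to a neighbourhood of $s$. Write $\lambda$ for $\lambda(s)$.*

1. *If $\tau\notin R$, then $Z_m(s+it)=O(\theta^m\lambda^m)$ uniformly for $t$ near $\tau$.*
2. *If $\tau\in R$, then, uniformly for small $u$,*
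$$Z_m(s+i\tau+iu)=\alpha(\tau,u)\,\zeta(\tau)^m\lambda(s+iu)^m+O(\theta^m\lambda^m). \tag{10}$$
*Here $\alpha(\tau,u)$ is continuous in $u$. With $\alpha(\tau)=\alpha(\tau,0)$, one has $\alpha(0)>0$.*
3. *A small real $u$ belongs to $R$ if and only if $|\lambda(s+iu)|=\lambda$, and then $\zeta(u)=\lambda(s+iu)/\lambda$.*

*The constants and neighbourhoods may depend on $\tau$.*

*Proof.* Let $\mathcal B$ be the space of complex $\gamma$-Hölder functions on $S$, with norm $\|f\|_\infty+[f]$, where $[f]$ is the Hölder constant. Define

$$L_zf(\mu)=\sum_a\mu(a)^zf(\mu\cdot a).$$

Then $L_z^mf(\mu)=\sum_{|w|=m}\mu(w)^zf(\mu\cdot w)$ and $Z_m(z)=L_z^m1(p)$.

*Regularity.* Let $\operatorname{Re}z>\gamma$ and $x=\mu(w)\ge y=\nu(w)$. Integrating the derivative of $x^z$ gives

$$|x^zf(\mu\cdot w)-y^zf(\nu\cdot w)|\le\frac{|z|}{\gamma}x^{\operatorname{Re}z-\gamma}(x-y)^\gamma\|f\|_\infty+y^{\operatorname{Re}z}[f]\,\|\mu\cdot w-\nu\cdot w\|^\gamma . \tag{11}$$

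The last term is absent when $y=0$.

For a single letter, $\|\mu\cdot a-\nu\cdot a\|\le C\|\mu-\nu\|/x$. Hence $L_z$ is bounded on $\mathcal B$, locally uniformly in $\operatorname{Re}z>\gamma$. Each value $L_zf(\mu)$ is holomorphic in $z$. Cauchy's estimates, applied to these values and their Hölder quotients, show that $z\mapsto L_z$ is holomorphic in operator norm.

Now take $z=s+it$ and sum Equation 11 over words of length $m$. In the first term use $x\le CP(w)$ and $x-y\le CP(w)\|\mu-\nu\|$. By Equation 7 the second term is at most $Cb(w)[f]\|\mu-\nu\|^\gamma$. Lemmas 2 and 3 give, for $Q_t=L_{s+it}/\lambda$,

$$\|Q_t^mf\|_\infty\le C\|f\|_\infty,\qquad[Q_t^mf]\le C\theta^m[f]+C_t\|f\|_\infty .$$

The theorem of Ionescu Tulcea and Marinescu [18,19] applies to any operator satisfying these inequalities on the Hölder functions of a compact metric space. It states that the spectrum on the unit circle consists of finitely many semisimple eigenvalues of finite multiplicity, possibly none. The rest of the spectrum lies in a disc of radius less than one.

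*Eigenvalues of modulus one.* The Cesàro means of $Q_0^m1$ converge in $\mathcal B$ to a function $h$ with $Q_0h=h$. By Lemma 2, $h\asymp1$. The numbers

$$q(\mu,a)=\frac{\mu(a)^sh(\mu\cdot a)}{\lambda h(\mu)}$$

are positive when $\mu(a)>0$ and have sum one over $a$.

Suppose that $Q_\tau(hf)=\zeta hf$ with $|\zeta|=\|f\|_\infty=1$. Then

$$\zeta f(\mu)=\sum_aq(\mu,a)\mu(a)^{i\tau}f(\mu\cdot a).$$

Where $|f(\mu)|=1$, equality holds in the triangle inequality. The set of such points is therefore invariant and contains $\Lambda$, and Equation 9 holds. Hence $\tau\in R$ and $\zeta=\zeta(\tau)$. Any two such eigenfunctions are proportional on $\Lambda$. They are then proportional on $S$, because every eigenfunction attains its largest modulus on $\Lambda$. The eigenvalue is thus simple.

Conversely, let $f$ solve Equation 9, and choose $f_1\in\mathcal B$ with $|f-f_1|\le1/2$ on $\Lambda$. Then $|Q_\tau^m(hf_1)|\ge h/2$ on $\Lambda$ for all $m$. So $Q_\tau$ has an eigenvalue of modulus one.

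*Perturbation.* For $\tau\notin R$, some power of $Q_\tau$ has norm less than one. This remains true nearby, which proves part 1.

For $\tau\in R$, perturbation theory for a simple dominant eigenvalue [20] gives

$$L_{s+i\tau+iu}^m=\kappa_\tau(u)^m\Pi_\tau(u)+O(\theta^m\lambda^m) \tag{12}$$

for small complex $u$. The eigenvalue $\kappa_\tau$ and the rank-one projection $\Pi_\tau$ are holomorphic. Put $\alpha(\tau,u)=(\Pi_\tau(u)1)(p)$. Since $\alpha(0,0)=h(p)>0$, the identity $\kappa_0(u)=\lambda(s+iu)$ holds when $s+iu$ is real. This defines the holomorphic extension of $\lambda$, and part 3 follows.

It remains to identify $\kappa_\tau$. Put $h_{s+iu}=\Pi_0(u)1$, and let $f\in\mathcal B$ be the solution of Equation 9 obtained from the eigenfunction of $Q_\tau$. On $\Lambda$,

$$L_{s+i\tau+iu}^m(fh_{s+iu})=\big(\zeta(\tau)\lambda(s+iu)\big)^mfh_{s+iu}.$$

For small $u$ the function $fh_{s+iu}$ does not vanish on $\Lambda$, and $|\lambda(s+iu)|>\theta\lambda$. Comparison with Equation 12 gives $\kappa_\tau(u)=\zeta(\tau)\lambda(s+iu)$. $\square$

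### 3.3. Normal Distribution

The function $\ln\lambda$ is a limit of convex functions. Put

$$\eta=-(\ln\lambda)'(s),\qquad\sigma^2=(\ln\lambda)''(s)\ge0 .$$

**Lemma 5.** *One has $\sigma=0$ if and only if the language is flat.*

*Proof.* In a flat language the number of words of length $m$ with $P(w)>0$ is of order $e^{mH}$. Hence $\lambda(s)=e^{(1-s)H}$ for all $s>0$, and $\sigma=0$.

For the converse, let $\psi$ and $\chi$ be the first and second derivatives of $\ln h_z$ at $z=s$. These are real continuous functions on $S$. Differentiate the identity

$$\sum_a\frac{\mu(a)^zh_z(\mu\cdot a)}{\lambda(z)h_z(\mu)}=1$$

twice at $z=s$. With $d(\mu,a)=\ln\mu(a)+\eta+\psi(\mu\cdot a)-\psi(\mu)$, the result is

$$\sum_aq(\mu,a)\big[d(\mu,a)^2+\chi(\mu\cdot a)-\chi(\mu)\big]=\sigma^2 .$$

If $\sigma=0$, the set where $\chi$ is smallest is invariant, and $d$ vanishes on it. In particular $d=0$ on $\Lambda$. Summing along a word gives $\mu(w)\asymp e^{-\eta|w|}$ for $\mu\in\Lambda$ and $\mu(w)>0$. The two-sided bound in Equation 6 transfers this to $P$. $\square$

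This gives a finite test. Since $\lambda(1)=1$, the language is flat if and only if $\lambda(2)^2=\lambda(3)$. For a primitive finite-state language and an integer $k\ge1$, the number $\lambda(k)$ is the spectral radius of $\sum_aM_a^{\otimes k}$ (compare [21]).

If the language is not flat, part 3 of Lemma 4 shows that $0$ is isolated in $R$. Thus $R$ is either $\{0\}$ or a discrete cyclic group. In both cases $\zeta(\tau)=e^{i\tau x_0}$ for some real $x_0$.

Define the measure

$$\omega_m=\lambda^{-m}\sum_{|w|=m}p(w)^s\,\delta_{-\ln p(w)},\qquad\text{so that}\qquad\hat\omega_m(t)=\lambda^{-m}Z_m(s+it).$$

Its total mass is bounded by Lemma 2. Let $\mathcal N_m$ be the normal density with mean $m\eta$ and variance $m\sigma^2$.

**Lemma 6.** *Suppose that the language is not flat. Let $\Phi$ be continuous and integrable, with $\hat\Phi$ of compact support. Then, uniformly in $x$,*

$$(\omega_m*\Phi)(x)=\mathcal N_m(x)\sum_{\tau\in R}\alpha(\tau)\hat\Phi(\tau)e^{i\tau(x+mx_0)}+o(m^{-1/2}).$$

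*Moreover, $\omega_m(I)\le Cm^{-1/2}$ for every interval $I$ of length one.*

*Proof.* The left side equals $(2\pi)^{-1}\int\hat\omega_m(t)\hat\Phi(t)e^{itx}dt$. The support of $\hat\Phi$ contains finitely many points of $R$. Outside small neighbourhoods of these, the integrand is exponentially small by Lemma 4 and compactness.

Near $\tau\in R$, substitute $t=\tau+u/\sqrt m$ and use Equation 10. Taylor's formula gives

$$e^{i\eta u\sqrt m}\big(\lambda(s+iu/\sqrt m)/\lambda\big)^m\to e^{-\sigma^2u^2/2}.$$

The left side is bounded in modulus by $e^{-\sigma^2u^2/4}$ if the neighbourhood is small enough. Dominated convergence gives convergence in $L^1(du)$, and hence the stated formula uniformly in $x$.

For the last claim, choose $\Phi\ge0$ with $\Phi\ge1$ on $[-1,1]$, for instance a multiple of a Fejér kernel. $\square$

## 4. Results

Mixing languages are treated in Section 4.1 and arbitrary finite-state languages in Section 4.2. The two examples of [6] are considered in Section 4.3.

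### 4.1. Mixing Languages

**Theorem 1.** *Let $p$ be a mixing language of finite rank, for instance a primitive finite-state language with any initial distribution. Let $\rho>0$ and $s=1/(1+\rho)$. There is a constant $0<A_\rho<\infty$ such that*

$$G_m^{(\rho)}\sim\begin{cases}A_\rho\,\lambda(s)^{(1+\rho)m}\,m^{-\rho/2}&\text{if $p$ is not flat,}\\ A_\rho\,\lambda(s)^{(1+\rho)m}&\text{if $p$ is flat.}\end{cases}$$

*In particular, if $p$ is not flat, then $G_m\sim AB^mm^{-1/2}$ with*

$$B=\lambda(\tfrac12)^2,\qquad A=\frac1{4\sigma\sqrt\pi}\sum_{\tau\in R}\frac{|\alpha(\tau)|^2}{\frac14+\tau^2}, \tag{13}$$

*where $\sigma$ and $\alpha$ are taken at $s=1/2$. If $p$ is also non-lattice, then*

$$G_m\sim\frac1{\sigma\sqrt{\pi m}}\Big(\sum_{|w|=m}\sqrt{p(w)}\Big)^2 . \tag{14}$$

*Proof.* Put $r=1+\rho=1/s$. Let $N_m$ be the counting function of the word probabilities of length $m$, and put $U_m=\omega_m*F$. By Equation 4, $U_m(x)=\lambda^{-m}e^{-sx}N_m(e^{-x})$. Hence

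$$I_m:=\int_0^\infty N_m(y)^rdy=\lambda^{rm}\|U_m\|_r^r .$$

For every $\varepsilon>0$ one has $|i^r-(i-1)^r-ri^\rho|\le\varepsilon i^\rho+C_\varepsilon$. By Equation 3, therefore, $G_m^{(\rho)}\sim sI_m$ whenever $I_m\to\infty$.

*The non-flat case.* If $\Phi\in L^r$ is supported in an interval of length one, Hölder's inequality and Lemma 6 give

$$|\omega_m*\Phi|^r\le Cm^{-\rho/2}\,\omega_m*|\Phi|^r .$$

Integrate this inequality, and split a general $\Phi$ into such pieces. This gives

$$m^{\rho/(2r)}\|\omega_m*\Phi\|_r\le C\|\Phi\|_*,\qquad\|\Phi\|_*=\sum_{k\in\mathbb Z}\|\Phi\|_{L^r[k,k+1]} . \tag{15}$$

Let $F_J$ be the convolution of $F$ with a Fejér kernel, so that $\hat F_J(t)=(1-|t|/J)_+/(s+it)$. The translates of $F$ are bounded in $\|\cdot\|_*$ and depend continuously on the translation. Hence $\|F-F_J\|_*\to0$ as $J\to\infty$.

For fixed $J$, Lemma 6 gives

$$(\omega_m*F_J)(x)=\mathcal N_m(x)\Theta_J(x+mx_0)+e_m(x),\qquad\Theta_J(x)=\sum_{\tau\in R}\Big(1-\frac{|\tau|}J\Big)_+\frac{\alpha(\tau)e^{i\tau x}}{s+i\tau}.$$

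Here $\|e_m\|_\infty=o(m^{-1/2})$. Also $\|e_m\|_1=O(1)$, since the other two terms are bounded in $L^1$. It follows that $\|e_m\|_r^r=o(m^{-\rho/2})$.

The function $\mathcal N_m^r$ has integral $s^{1/2}(2\pi\sigma^2m)^{-\rho/2}$. After normalization it is a normal density whose variance tends to infinity. It therefore averages a continuous periodic function to its mean $\langle\cdot\rangle$, uniformly over translations of that function. Thus

$$m^{\rho/2}\|\omega_m*F_J\|_r^r\to s^{1/2}(2\pi\sigma^2)^{-\rho/2}\big\langle|\Theta_J|^r\big\rangle .$$

By Equation 15, replacing $F_J$ by $F$ changes the $r$-th root of the left side by at most $C\|F-F_J\|_*$, uniformly in $m$. Consequently both of the following limits exist, are finite and are equal:

$$A_\rho:=\lim_{m\to\infty}s\,m^{\rho/2}\|U_m\|_r^r=s^{3/2}(2\pi\sigma^2)^{-\rho/2}\lim_{J\to\infty}\big\langle|\Theta_J|^r\big\rangle .$$

The limit is positive, since $\langle|\Theta_J|^r\rangle\ge|\langle\Theta_J\rangle|^r=(\alpha(0)/s)^r$.

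The function $\ln\lambda$ is nonincreasing, strictly convex, and zero at $1$. Hence $\lambda(s)>1$ and $I_m\to\infty$, which proves the asymptotic formula. For $\rho=1$, Parseval's identity gives Equation 13. Equation 14 follows from $Z_m(s)\sim\alpha(0)\lambda^m$.

*The flat case.* Here $\lambda(s+iu)=\lambda e^{-iHu}$. By part 3 of Lemma 4 and the group property, $R=\mathbb R$ and $\zeta(t)=e^{-iHt}$. Equation 10 shows that $e^{imHt}\hat\omega_m(t)$ converges for every $t$, to a limit that is continuous and positive at zero.

By Lévy's continuity theorem, the measures $\omega_m$, translated by $-mH$, converge weakly to a nonzero finite measure $\omega$. Then $U_m(\cdot+mH)\to\omega*F$ almost everywhere, and the integrals converge. Scheffé's lemma gives convergence in $L^1$, and uniform boundedness gives convergence in $L^r$. So $\|U_m\|_r$ has a positive finite limit. This proves the claim when $H>0$, since then $I_m\to\infty$.

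If $H=0$, then $P$ has finite support, so some $P\cdot u$ is a point mass. Its shifts converge to $P$, which is therefore a point mass as well. Then $p=P$ and $G_m^{(\rho)}=1$. $\square$

The position of an individual word can be evaluated in the same way.

**Corollary.** *Let $p$ be a mixing language of finite rank that is non-flat and non-lattice, and fix $s>0$ and $C>0$. Uniformly over words of length $m$ with $|\ln p(w)+m\eta|\le C\sqrt m$,*

$$g(w)\sim\frac{Z_m(s)}{s\,p(w)^s}\,\mathcal N_m(-\ln p(w)).$$

*Proof.* There are continuous integrable functions $\Phi_-\le F\le\Phi_+$ with compactly supported Fourier transforms and with $\int(\Phi_+-\Phi_-)$ arbitrarily small [22]. Lemma 6 therefore gives

$$\lambda^{-m}e^{-sx}N_m(e^{-x})=\frac{\alpha(0)}s\mathcal N_m(x)+o(m^{-1/2})$$

uniformly in $x$. The position $g(w)$ lies between the value of $N_m(e^{-x})$ at $x=-\ln p(w)$ and its left limit there. $\square$

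### 4.2. Arbitrary Finite-state Languages

Without aperiodicity a single constant $A$ cannot be expected. For example, $G_{2k}=G_{2k-1}$ if every second letter is fixed. The results below therefore concern the order of magnitude.

**Theorem 2.** *For every finite-state language the limit $B=\lim G_m^{1/m}$ exists, and exactly one of the following holds:*

$$G_m\asymp B^mm^{-1/2},\qquad G_m\asymp B^m,\qquad G_m\ge cB^mm^{1/2}.$$

*Proof.* One has $G_m\le G_{m+1}\le nG_m$. The first inequality follows from Lemma 1, and the second from trying the $n$ extensions of each word consecutively. It is therefore enough to prove the theorem after grouping the letters into blocks of a fixed length.

Choose this length divisible by the periods of all components of $M$, and then delete the unreachable states. Every strongly connected component is now either primitive or a single state without a loop. Call the primitive components *classes*.

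*One class.* Let $M_a^E$ be the restriction of $M_a$ to a class $E$. Let $\kappa$ and $y>0$ be the Perron root and right Perron vector of $\sum_aM_a^E$. The matrices with entries $M_a^E(i,j)y_j/(\kappa y_i)$ define a primitive language $p_i$ for each initial state $i\in E$. These languages share the same stationary version. The family

$$f_k^i=\big(e_iM_w^E\mathbf 1\big)_{|w|=k}$$

is entrywise comparable to $\kappa^kp_i(w)$. By Lemma 2 and Theorem 1, there are $B_E>0$ and $\beta_E\in\{-\frac12,0\}$ such that

$$Y(f_k^i)\asymp B_E^k,\qquad W(f_k^i)\asymp B_E^k(k+1)^{\beta_E}. \tag{16}$$

For $p_i$, Equation 10 gives $|Z_k(\frac12+it)|\ge c\lambda(\frac12)^k$ when $k$ is large and $|t|\le k^{-1/2}$. Restricting the last integral in Equation 5 to $|t|\le(k+k')^{-1/2}$ yields

$$W(f_k^i\otimes f_{k'}^{i'})\ge cB_E^kB_{E'}^{k'}(k+k')^{-1/2} \tag{17}$$

for $i\in E$, $i'\in E'$ and large $k,k'$.

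Put $B=\max_EB_E$ and call $E$ *dominant* if $B_E=B$. Let $\beta$ be the largest $\beta_E$ among the dominant classes. Following a fixed path into a dominant class with $\beta_E=\beta$ gives $G_m\ge cB^mm^\beta$.

*Upper bounds.* A hidden path makes a bounded number of steps between different components. Group the paths of length $m$ according to their initial state and these steps, including their times and letters. The contribution of one group to the word probabilities is at most a copy of

$$f_{k_1}^{i_1}\otimes\cdots\otimes f_{k_j}^{i_j},\qquad k_1+\dots+k_j=m-O(1),$$

where $i_1,\dots,i_j$ lie in distinct classes. By Equation 16 and part 3 of Lemma 1, each group has $W\le CB^m$. There are polynomially many groups. Part 2 of Lemma 1 gives $G_m\le Cm^CB^m$, and hence $G_m^{1/m}\to B$.

Suppose that no dominant class can be reached from another dominant class. A group that spends $k$ steps in non-dominant classes then has

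$$W\le CB^m\theta^k(m-k+1)^\beta\le CB^mm^\beta\,\theta^k(k+1)^{1/2}.$$

The number of such groups is bounded by a polynomial in $k$. Summing cube roots gives $G_m\le CB^mm^\beta$. One of the first two alternatives therefore holds.

*Two dominant classes in series.* Suppose instead that a dominant class $E'\ne E$ can be reached from a dominant class $E$. Fix a path from the support of $\pi$ to a state $i\in E$. Fix a second path, from a state $j\in E$ to a state $i'\in E'$, whose first step leaves $E$. Fix also $l$ such that $(\sum_aM_a^E)^l$ is positive.

Let $\phi_k(w)$ be the probability of emitting the word $w$ of length $m$ as follows. The chain follows the first path, stays in $E$ for $k+l$ steps ending at $j$, follows the second path, and stays in $E'$ for the remaining $k'$ steps. Here $k+k'=m-O(1)$.

Different values of $k$ give different exit times from $E$, so $p(w)\ge\sum_k\phi_k(w)$. Now sum $\phi_k$ over all letters except the first $k$ of the stay in $E$ and the last $k'$. The resulting family is at least $cf_k^i\otimes f_{k'}^{i'}$. By part 1 of Lemma 1 and Equation 17, for large $m$,

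$$2G_m\ge\sum_{m/3\le k\le m/2}W(\phi_k)\ge cB^mm^{1/2}.\qquad\square$$

The exponents $-1/2$ and $0$ are attained by independent letters. The next theorem completes the proof of Equation 2. Non-integer polynomial growth is also known for the largest norm of a matrix product [23], which is a different quantity.

**Theorem 3.** *For every real $\beta\ge1/2$ there is a finite-state language with $G_m\asymp B^mm^\beta$, where $B>1$.*

*Proof.* Write $\beta=a+j-\frac12$, where $1\le a<2$ and $j\ge0$ is an integer. The first step is to construct weights $\phi_m$ on $\{0,1\}^m$ with

$$W(\phi_m)\asymp Y(\phi_m)\asymp4^mm^a. \tag{18}$$

For $a=1$ take the constant weight $m+1=e_1\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)^m\mathbf 1$. For $1<a<2$ take

$$\phi_m(w)=1+\sum_I2^{a|I|},$$

where $I$ ranges over all nonempty intervals of positions on which $w$ equals $1$. This weight is $e_1K_{w_1}\cdots K_{w_m}\mathbf 1$, with

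$$K_0=\begin{pmatrix}1&0&0\\0&0&1\\0&0&1\end{pmatrix},\qquad K_1=\begin{pmatrix}1&2^a&0\\0&2^a&1\\0&0&1\end{pmatrix}.$$

Let $w$ be uniformly distributed and put $L=\lfloor\log_2m\rfloor$. Use Jensen's inequality for the intervals of length at most $L$, and subadditivity of the square root for the others. This gives

$$\mathbb E\sqrt{\phi_m}\le\Big(1+m\sum_{k=1}^L2^{(a-1)k}\Big)^{1/2}+m\sum_{k>L}2^{(a/2-1)k}\le Cm^{a/2}.$$

Hence $Y(\phi_m)\le C4^mm^a$.

For the lower bound, count the occurrences of the pattern $01^L$. Their mean number is $(m-L)2^{-L-1}\asymp1$. Occurrences at two different positions are either incompatible or independent. By the second moment inequality, the pattern therefore occurs in at least $c2^m$ words. Each of these has $\phi_m\ge2^{aL}\ge cm^a$, so $W(\phi_m)\ge c4^mm^a$. Together with $W\le Y$, this proves Equation 18.

Next let $q_m$ be the word probabilities of independent binary letters with probabilities $1/5$ and $4/5$. Theorem 1 gives $W(q_m)\asymp(9/5)^mm^{-1/2}$. By part 3 of Lemma 1, the family $f_m=(m+1)^j\,q_m\otimes\phi_m$ satisfies

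$$W(f_m)\asymp B^mm^\beta,\qquad B=36/5 .$$

Taking Kronecker products gives $f_m(w)=e_1\tilde K_{w_1}\cdots\tilde K_{w_m}\mathbf 1$ for nonnegative matrices $\tilde K_x$, indexed by four letters.

It remains to turn these weights into a language. Choose an integer $d$ at least as large as every row sum of $\sum_x\tilde K_x$. Replace each letter $x$ by $d$ letters, each with the matrix $\tilde K_x/d^2$. The new matrices have a substochastic sum. Every weight of length $m$ is repeated $d^m$ times and divided by $d^{2m}$, so $W$ is unchanged.

Add a letter $\#$ and an absorbing state that emits only $\#$. Send the missing probability in each row to this state, emitting $\#$. The possible words of length $m$ are now of the form $w\#^{m-k}$, where $w$ has length $k$ and contains no $\#$. The probability of such a word is at most the weight of $w$, with equality when $k=m$. Lemma 1 gives

$$W(f_m)\le2G_m-1\le\Big(\sum_{k=0}^mW(f_k)^{1/3}\Big)^3\le CB^mm^\beta.\qquad\square$$

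For example, the choice $2^a=3$ and $j=0$ gives a language with four hidden states, rational parameters and the irrational exponent $\beta=\log_23-\frac12$.

### 4.3. Independent Letters and the English Language

For independent letters with positive probabilities $p_i$, not all equal, the set $S$ can be taken to be a single point. Then $B=(\sum_i\sqrt{p_i})^2$, and $\sigma^2$ is the variance of $\ln p_i$ under weights proportional to $\sqrt{p_i}$. Equation 13 gives

$$A=\frac1{\sigma\sqrt\pi}\qquad\text{or}\qquad A=\frac1{\sigma\sqrt\pi}\cdot\frac\Delta4\coth\frac\Delta4 .$$

The second expression applies when the numbers $\ln(p_i/p_j)$ generate a discrete group $\Delta\mathbb Z$, and the first applies otherwise.

The ten-letter distribution of [6] is non-lattice and has $A\approx0.904$ and $B/n\approx0.908$. The normal approximation in [6] gives $0.832$ and $0.912$. The difference arises because the normal curve is there fitted with equal weights on the words, whereas guesswork is governed by the weights $\sqrt{p(w)}$.

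The English digram matrix $(P_{ij})$ of [6] is irreducible. Three of its diagonal entries are

$$P_{\mathrm{AA}}=1/805,\qquad P_{\mathrm{GG}}=1/161,\qquad P_{\mathrm{ZZ}}=1/9 .$$

The language is thus primitive and not flat. The set $\Lambda$ consists of the laws of the future given the last letter, so Equation 9 forces $P_{jj}^{i\tau}=\zeta(\tau)$ whenever $P_{jj}>0$. Since $\ln5$ and $\ln(161/9)$ are rationally independent, $R=\{0\}$. Equation 14 therefore holds for second-order English, and $B$ is the square of the Perron root of the matrix $(\sqrt{P_{ij}})$.

## 5. Conclusion

The form $AB^mm^{-1/2}$ has been shown to be asymptotically exact for every non-flat mixing language of finite rank. This includes all non-flat hidden Markov languages with a primitive finite hidden chain. In the non-lattice case, the factor left open by Arikan's bounds is asymptotic to $1/(\sigma\sqrt{\pi m})$. This explains why the form fits English even though the normal approximation from which it was obtained does not.

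For arbitrary finite-state languages the possible exponents are $-1/2$, $0$ and all real numbers from $1/2$ upwards. The last range requires two dominant classes in series.

Two questions remain open. No rate of convergence has been obtained in Theorem 1. Nor has it been shown that $\ln(G_m/B^m)/\ln m$ converges for every language in the third case of Theorem 2.
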